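\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\bR}{\mathbb R}
\newcommand{\E}{\operatorname{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The sharp trade-off between error and confidence for\\ strongly-convex stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high-probability error of stochastic gradient methods on non-smooth, strongly-convex functions is known up to constant factors. We study the leading term itself. We give an averaged variant of SGD whose error is at most $W^2/(2\mu T)$ with probability $1-\delta$, for every $T$ and $\delta$. Here $W$ is an explicit function, given by an elliptic integral, of the gradient scale $G$ and of $\nu=\sigma\sqrt{2\log(1/\delta)}$, where $\sigma$ is the subgaussian constant of the noise. It satisfies $W\le\frac\pi2G+\nu$. A lower bound against all randomized algorithms shows that $W$ cannot be decreased at any point $(G,\nu)$. A second lower bound shows that neither coefficient in $\frac\pi2G+\nu$ can be decreased, even for noise that is only assumed bounded, with $T\to\infty$ at fixed $\delta$.
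\end{abstract}

\section{Introduction}

A run of stochastic gradient descent (SGD) on a non-smooth function has two sources of error. Subgradients need not shrink near the minimizer, so the iterates keep oscillating even when the oracle is exact. In addition, the noise may push in one direction for a long time. The first effect governs a typical run. The second governs the rare bad runs that a high-probability bound has to control.

For a $\mu$-strongly convex, $L$-Lipschitz function, both effects are of order $1/T$ after $T$ steps. Lacoste-Julien, Schmidt and Bach \cite{LSB} proved this in expectation for the average that gives iterate $t$ a weight proportional to $t$. Harvey, Liaw and Randhawa \cite[Theorem 3.1]{HLR} showed that, for noise of norm at most $1$, the same average has error
\begin{equation}\label{eq:HLR}
O\left(\frac{L^2+L\log(1/\delta)}{\mu T}\right)
\end{equation}
with probability $1-\delta$. Later work has weakened the assumptions and refined the dependence on the noise, again up to constant factors.

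Such bounds hide a conflict. Against oscillation, one should discount the early iterates and take short steps. Against persistent noise, one should weight all observations equally and take long steps. What is the best compromise at a given confidence level, and can a more complicated algorithm avoid compromising? These are questions about the leading term of the error, including its constant.

\paragraph{Main theoretical results.}
Suppose that the noise has norm at most $B$ and is $\sigma$-subgaussian in each direction. The setting of \eqref{eq:HLR} is $B=\sigma=1$. Throughout the paper,
\[
G=\sqrt{L^2+B^2},\qquad \nu=\sigma\sqrt{2\log(1/\delta)},
\]
and
\begin{equation}\label{eq:W}
W(G,\nu)~=~\min_{r>0}\left\{\int_0^{\pi/2}\sqrt{G^2+r^2\sin^2\phi}\;d\phi+r+\frac{\nu^2}{8r}\right\}.
\end{equation}
We give a variant of SGD, using one oracle call and one projection per step, whose error is at most
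\[
\frac{W(G,\nu)^2}{2\mu T}~\le~\frac{1}{2\mu T}\left(\frac\pi2\sqrt{L^2+B^2}+\sigma\sqrt{2\log(1/\delta)}\right)^2
\]
with probability $1-\delta$ (Theorem~\ref{thm:ub}). There are no hidden constants or lower-order terms. As $\delta\to0$ the bound is asymptotic to $\sigma^2\log(1/\delta)/(\mu T)$, which is already the cost of estimating a single Gaussian mean.

We then prove that $W$ is pointwise the smallest function for which such a guarantee holds, whatever the algorithm (Theorem~\ref{thm:lb}). The hard instances are high-dimensional, and they have small noise and $\log(1/\delta)$ at least of order $T$. For $B=\sigma=1$, fixed $\delta$ and $T\to\infty$, we prove a separate lower bound (Theorem~\ref{thm:fixed}). It matches the upper bound to leading order when either of $L^2$ and $\log(1/\delta)$ is large and dominates the other. Between these regimes it leaves a gap of a factor at most $2+o(1)$, which we do not close. Unlike the algorithm of \cite{HLR}, ours needs to know $T$.

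\subsection{Related work}

The rate $O(1/T)$ in expectation is due to \cite{HK,RSS,LSB}. The bound in \cite{LSB} is $2G^2/(\mu(T+1))$.

\paragraph{High-probability upper bounds.}
Besides \eqref{eq:HLR}, a bound of order $\log(1/\delta)/T$ is known for suffix averaging \cite{HLPR}. Das et al.\ \cite{Das} and Liu \cite{Liu} distinguish the total size of the noise from its size in one direction, and allow heavy tails. Zhang et al.\ \cite{Zhang} obtain the optimal order of the statistical error, which is $(B^2+\sigma^2\log(1/\delta))/(\mu T)$ in our notation, from second moments alone. These results are sharp at best up to constant factors. We keep the light tails of \cite{HLR} and ask for the leading term.

\paragraph{Sharp constants.}
Zhu, Zhang and Xia \cite{ZZX} show that the best convex combination of the iterates of the projected subgradient method with steps $1/(\mu t)$ has sharp leading constant $\pi^2/8$. This is the endpoint $\nu\to0$ of our trade-off, and we claim no novelty for that endpoint. For Lipschitz convex functions, G\"osgens and Van Parys \cite{GVP} find asymptotically matching bounds when an adversary corrupts the subgradients subject to a budget. Van Parys \cite{VP} studies the optimal exponent of the failure probability of a stochastic subgradient method. Theorem~\ref{thm:lb} is in the spirit of these two papers, since it uses a rare run of the noise as a budgeted adversary. As far as we know, the strongly-convex trade-off has not been determined before.

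\paragraph{Techniques.}
Querying the oracle at a running average comes from \cite{NS,Cut}. Potentials built on $f-\frac\mu2\norm{\cdot-x^*}^2$ appear in the analysis of optimal smooth methods \cite{TD}. Bounding the moment generating function of a potential one step at a time follows \cite{LNNEN}. Our hard function is a quadratic plus a maximum of affine pieces, as in \cite{NY}, and it is hidden by a random rotation, as in \cite{WS}. What is new here is the function $W$, the weights that attain it, and the hard instance built from those weights.

\section{Preliminaries}

Let $\cX\subseteq\bR^n$ be closed and convex, and let $\Pi_\cX$ be the Euclidean projection onto it. Let $f$ have minimizer $x^*$ over $\cX$ and be $\mu$-strongly convex, so that
\begin{equation}\label{eq:sc}
f(y)\ge f(x)+\inner g{y-x}+\tfrac\mu2\norm{y-x}^2\qquad\text{for all }x,y\in\cX,\ g\in\partial f(x).
\end{equation}
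The $t$-th query $x_t\in\cX$ is answered by $\hat g_t=g_t-\hat z_t$. Let $\cF_t$ be generated by the first $t$ answers and any internal randomness of the algorithm. For positive numbers $L,B,\sigma$, we assume that almost surely:
\begin{enumerate}
\item[(a)] $g_t\in\partial f(x_t)$ is $\cF_{t-1}$-measurable and $\norm{g_t}\le L$;
\item[(b)] $\norm{\hat z_t}\le B$, and $\E[e^{\inner v{\hat z_t}}\mid\cF_{t-1}]\le e^{\sigma^2\norm v^2/2}$ for all $v\in\bR^n$.
\end{enumerate}
By Hoeffding's lemma, conditionally centered noise of norm at most $B$ satisfies (b) with $\sigma=B$. As in \cite{HLR}, the law of the noise may depend on $t$ and on the past.

Our algorithm is specified by positive weights $\gamma_1,\dots,\gamma_T$ with sum $1$ and by a number $K>0$. Put
\[
A_t=\sum_{i\le t}\gamma_i,\qquad \rho_t=1-A_t,\qquad D_t=1-\rho_t^2-K\sum_{i\le t}\gamma_i^2,\qquad P_t=D_t+K\gamma_t^2,
\]
so that $A_0=D_0=0$. Call the parameters \emph{admissible} if $D_t>0$ for $1\le t\le T$. In that case define
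\[
\eta_t=\frac{\gamma_t}{\mu P_t},\qquad \tau_1=0,\qquad \tau_t=\frac{\gamma_t\rho_tA_{t-1}}{\gamma_t\rho_tA_{t-1}+A_tD_{t-1}}\in[0,1)\quad(t\ge2).
\]

\begin{algorithm}[h]
\caption{Projected SGD, queried at and pulled towards its weighted average.}\label{alg}
\begin{algorithmic}[1]
\State Choose any $x_0=y_1\in\cX$
\For{$t\gets1,\dots,T$}
\State $u_t\gets(1-\tau_t)y_t+\tau_tx_{t-1}$
\State $x_t\gets(A_{t-1}x_{t-1}+\gamma_tu_t)/A_t$
\State $y_{t+1}\gets\Pi_\cX(u_t-\eta_t\hat g_t)$, where $\hat g_t$ is the oracle's answer at $x_t$
\EndFor
\State \textbf{return} $x_T=\sum_{t=1}^T\gamma_tu_t$
\end{algorithmic}
\end{algorithm}

\paragraph{The weights.}
Fix a shape parameter $k\ge0$. For $\theta\in[0,\pi/2]$ let
\[
S=k\sin2\theta,\qquad R=\sqrt{1+S^2},\qquad \alpha=R-S=\frac1{R+S},\qquad
M=\exp\left(-\int_0^\theta\frac{2k\sin^2\phi}{R(\phi)}\,d\phi\right),
\]
and let
\[
s(\theta)=\int_0^\theta\frac{d\phi}{\alpha(\phi)^2R(\phi)},\qquad w=s(\pi/2),\qquad J=\int_0^{\pi/2}\frac{d\phi}{R(\phi)}.
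\]
The map $\theta\mapsto s$ is a smooth bijection onto $[0,w]$ with positive derivative. We regard
\[
\rho=M\cos\theta,\qquad D=M^2\sin^2\theta,\qquad \gamma=\alpha M\sin\theta
\]
as functions of $s$. For $k>0$, the \emph{parameters of shape $k$} are
\begin{equation}\label{eq:weights}
\gamma_t=\rho\Big(\frac{(t-1)w}T\Big)-\rho\Big(\frac{tw}T\Big),\qquad K=\frac{4kT}w.
\end{equation}
They depend only on $k$ and $T$, and computing them requires only one-dimensional integrals. For orientation, $k=0$ gives $\gamma(s)=\sin s$ and $w=J=\pi/2$.

\subsection{Probability tools}

The upper bound uses the noise only through the following estimate.

\begin{lemma}\label{lem:mgf}
Assume (b). Let $v$ be $\cF_{t-1}$-measurable, and let $b,\eta\ge0$ satisfy $b\eta^2\sigma^2<1$. Then
\[
\E\Big[\exp\Big(\frac b2\norm{v+\eta\hat z_t}^2\Big)\Bigm|\cF_{t-1}\Big]~\le~\exp\left(\frac{b\,(\norm v^2+\eta^2B^2)}{2(1-b\eta^2\sigma^2)}\right).
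\]
\end{lemma}
\begin{proof}
Expanding the square and applying (b) bounds the left side by $\exp\big(\frac b2(1+b\eta^2\sigma^2)\norm v^2+\frac b2\eta^2B^2\big)$. Now use $1\le1+x\le1/(1-x)$ for $x\in[0,1)$.
\end{proof}

\section{Main results}

The upper bound is proved in Section~\ref{sec:ub}.

\begin{theorem}\label{thm:ub}
Assume (a) and (b), and let $T\ge1$. For every $k>0$ the parameters of shape $k$ are admissible. For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg} with these parameters satisfies
\begin{equation}\label{eq:anyk}
f(x_T)-f(x^*)~\le~\frac w{2\mu T}\left(JG^2+\frac{\nu^2}{4k}\right).
\end{equation}
If $k=r/G$, where $r$ attains the minimum in \eqref{eq:W}, then the right side of \eqref{eq:anyk} equals
\[
\frac{W(G,\nu)^2}{2\mu T}~\le~\frac{(\frac\pi2G+\nu)^2}{2\mu T}.
\]
\end{theorem}

\begin{remark}
A fixed shape needs no knowledge of $L$, $B$, $\sigma$ or $\delta$. We have $J\le\frac\pi2$ and $w=\int_0^{\pi/2}(R+2S+S^2/R)\,d\theta\le\frac\pi2+2k+\frac{3\pi}8k^2$. So the single choice $k=1/4$ gives, for every $\delta$, error at most
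\[
\frac{1.7\,(L^2+B^2)+2.2\,\sigma^2\log(1/\delta)}{\mu T}.
\]
\end{remark}

\begin{remark}
The theorem holds with the same constants for unbounded noise such as $N(0,\Sigma)$, with $B^2=\operatorname{tr}\Sigma$ and $\sigma^2=\norm\Sigma$ (Appendix~\ref{app:sg}). For the horizon-free algorithm of \cite{LSB,HLR}, our method gives the weaker bound with $2G+2\nu$ in place of $W$ (Appendix~\ref{app:any}).
\end{remark}

In the lower bounds, an \emph{algorithm} is any randomized rule that makes $T$ adaptive queries in $\cX$ and outputs a point $\hat x\in\cX$. It may know $\cX$ and all the parameters.

\begin{theorem}\label{thm:lb}
Fix $\mu,L,B,\nu>0$ and $\varepsilon\in(0,1)$. For all sufficiently large $T$ there are a dimension $n$ and a ball $\cX\subset\bR^n$ with the following property. Let $\log(1/\delta)\ge5T/\varepsilon$ and $\sigma=\nu/\sqrt{2\log(1/\delta)}$. For every algorithm there are a $\mu$-strongly convex, $L$-Lipschitz function $f$ on $\cX$ and an oracle satisfying (a) and (b) such that
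\[
\Pr\left[f(\hat x)-f(x^*)\ge(1-\varepsilon)\frac{W(L,\nu)^2}{2\mu T}\right]>\delta.
\]
If $\delta$ is small enough (depending on $T$), the same conclusion holds with independent $N(0,\sigma^2I_n)$ noise in place of (b), and $n\sigma^2\le B^2$.
\end{theorem}

The function $W$ is homogeneous of degree one and non-decreasing in each argument. Hence $W(G,\nu)^2\le(1+B^2/L^2)\,W(L,\nu)^2$. Since $B/L$ and $\varepsilon$ may be arbitrarily small, no algorithm satisfies Theorem~\ref{thm:ub} with a function that is smaller than $W$ at even one point $(G,\nu)$.

The next result applies at every fixed confidence level, under exactly the assumptions of \cite{HLR}. Let $z_\delta$ be defined by $\Pr[N(0,1)>z_\delta]=\delta$.

\begin{theorem}\label{thm:fixed}
Fix $\mu,L,B>0$, $\delta\in(0,1/2)$ and $\varepsilon\in(0,1)$. For all sufficiently large $T$ there is a compact convex set $\cX$ with the following property. For every algorithm there are a $\mu$-strongly convex, $L$-Lipschitz function $f$ on $\cX$ and an oracle satisfying (a) and (b) with $\sigma=B$ such that
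\[
\Pr\left[f(\hat x)-f(x^*)\ge(1-\varepsilon)\frac{(\frac\pi2L)^2+B^2z_\delta^2}{2\mu T}\right]>\delta.
\]
\end{theorem}

Take $B=1$, and recall that $z_\delta^2\sim2\log(1/\delta)$ as $\delta\to0$. The ratio of $(\frac\pi2G+\nu)^2$ to $(\frac\pi2L)^2+z_\delta^2$ is at most $2+o(1)$ as $L^2+\log(1/\delta)\to\infty$. It tends to $1$ if, in addition, $L^2/\log(1/\delta)$ tends to $0$ or to $\infty$.

\section{Proof of the high-probability upper bound}\label{sec:ub}

We first state a bound for arbitrary admissible parameters. Its proof occupies Subsection~\ref{sub:pot}.

\begin{lemma}\label{lem:general}
For admissible parameters and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
f(x_T)-f(x^*)~\le~\frac{G^2}{2\mu}\sum_{t=1}^T\frac{\gamma_t^2}{P_t}+\frac{\nu^2}{2\mu K}.
\]
\end{lemma}

The next two statements are calculus, and are proved in Appendix~\ref{app:calc}. Parts (iii) and (iv) of the lemma are needed only for the lower bounds.

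\begin{lemma}\label{lem:profile}
Let $k\ge0$. The functions $\gamma$ and $D$ are positive on $(0,w]$. On that interval put $p=\gamma/D$ and $Q(s)=\int_s^wp^2$. With primes denoting $d/ds$:
\begin{enumerate}
\item[(i)] $\rho(0)=1$, $\rho(w)=0$, $\rho'=-\gamma$, and $D(s)=1-\rho(s)^2-4k\int_0^s\gamma^2$;
\item[(ii)] $\int_0^w\gamma^2/D=J$;
\item[(iii)] $(1/\gamma)'=-\rho p^2$, so $\gamma$ is non-decreasing;
\item[(iv)] $Q=\cos\theta/(M\gamma)$ and $p+4k\gamma Q=1/\gamma$.
\end{enumerate}
\end{lemma}

\begin{claim}\label{clm:W}
Let $G,\nu>0$. The minimum in \eqref{eq:W} is attained, and $W(G,\nu)\le\frac\pi2G+\nu$. If $r$ is a minimizer and $k=r/G$, then $W(G,\nu)=wG$ and $\nu^2=4k(w-J)G^2$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\Delta=w/T$ and $I_t=((t-1)\Delta,t\Delta]$. By Lemma~\ref{lem:profile}(i), the weights $\gamma_t=\int_{I_t}\gamma$ are positive and sum to $1$, and $\rho_t=\rho(t\Delta)$. Since $K=4k/\Delta$, Cauchy--Schwarz gives
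\[
\gamma_t^2\le\Delta\int_{I_t}\gamma^2\qquad\text{and hence}\qquad K\gamma_t^2\le4k\int_{I_t}\gamma^2.
\]
Thus $D_t\ge D(t\Delta)>0$, and the parameters are admissible. Moreover, for every $s\in I_t$,
\[
P_t~=~1-\rho_t^2-K\sum_{i<t}\gamma_i^2~\ge~1-\rho(s)^2-4k\int_0^s\gamma^2~=~D(s).
\]
Therefore $\gamma_t^2/P_t\le\Delta\int_{I_t}\gamma^2/D$, and Lemma~\ref{lem:profile}(ii) gives $\sum_t\gamma_t^2/P_t\le\Delta J$. Lemma~\ref{lem:general} now yields \eqref{eq:anyk}.

For the optimal $k$, Claim~\ref{clm:W} gives $w\,(JG^2+\nu^2/(4k))=w^2G^2=W(G,\nu)^2\le(\frac\pi2G+\nu)^2$.
\end{proof}

\subsection{Bounding the potential}\label{sub:pot}

Dividing $f$ and the oracle by $\mu$ does not change the iterates, and it divides $L$, $B$ and $\sigma$ by $\mu$. So we may assume $\mu=1$. After translating, we may also assume $x^*=0$ and $f(x^*)=0$. Let $h(x)=f(x)-\frac12\norm x^2$ and define
\[
\Phi_t~=~A_th(x_t)+\tfrac12\norm{A_tx_t}^2+\tfrac12D_t\norm{y_{t+1}}^2.
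\]
Then $\Phi_0=0$, and $\Phi_T\ge f(x_T)$ because $A_T=1$ and $D_T>0$.

\begin{claim}\label{clm:step}
Let $v_t=u_t-\eta_tg_t$. Then
\[
\Phi_t-\Phi_{t-1}~\le~\frac{\gamma_t^2L^2}{2P_t}+\frac{D_t}2\norm{v_t+\eta_t\hat z_t}^2-\frac{P_t}2\norm{v_t}^2.
\]
\end{claim}
\begin{proof}
By \eqref{eq:sc}, $h(x_t)-h(y)\le\inner{g_t-x_t}{x_t-y}$ for all $y\in\cX$. Apply this at $y=x_{t-1}$ with weight $A_{t-1}$ and at $y=0$ with weight $\gamma_t$. Since $h(0)=0$ and $A_tx_t-A_{t-1}x_{t-1}=\gamma_tu_t$, we get
\begin{equation}\label{eq:s1}
A_th(x_t)-A_{t-1}h(x_{t-1})\le\gamma_t\inner{g_t-x_t}{u_t}.
\end{equation}
Expanding $A_{t-1}x_{t-1}=A_tx_t-\gamma_tu_t$ gives
\begin{equation}\label{eq:s2}
\tfrac12\norm{A_tx_t}^2-\tfrac12\norm{A_{t-1}x_{t-1}}^2=\gamma_tA_t\inner{x_t}{u_t}-\tfrac12\gamma_t^2\norm{u_t}^2.
\end{equation}

Next, $y_t-u_t=\tau_t(y_t-x_{t-1})$ and $u_t-x_t=\frac{A_{t-1}}{A_t}(1-\tau_t)(y_t-x_{t-1})$. The definition of $\tau_t$ therefore ensures that
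\[
D_{t-1}(y_t-u_t)=\gamma_t\rho_t(u_t-x_t),
\]
where both sides vanish for $t=1$. Combining this with $\norm{y_t}^2\ge\norm{u_t}^2+2\inner{y_t-u_t}{u_t}$ gives
\begin{equation}\label{eq:s3}
-\tfrac12D_{t-1}\norm{y_t}^2\le-\big(\tfrac12D_{t-1}+\gamma_t\rho_t\big)\norm{u_t}^2+\gamma_t\rho_t\inner{x_t}{u_t}.
\end{equation}

Add \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}. The terms in $\inner{x_t}{u_t}$ cancel because $A_t+\rho_t=1$. Also $D_{t-1}+2\gamma_t\rho_t+\gamma_t^2=D_{t-1}+\rho_{t-1}^2-\rho_t^2=P_t$. Hence
\[
\Phi_t-\Phi_{t-1}-\frac{D_t}2\norm{y_{t+1}}^2~\le~\gamma_t\inner{g_t}{u_t}-\frac{P_t}2\norm{u_t}^2~=~\frac{\gamma_t^2\norm{g_t}^2}{2P_t}-\frac{P_t}2\norm{v_t}^2.
\]
Finally, $\norm{y_{t+1}}\le\norm{u_t-\eta_t\hat g_t}=\norm{v_t+\eta_t\hat z_t}$, since $\Pi_\cX$ is non-expansive and fixes $x^*=0$.
\end{proof}

The gap $P_t-D_t=K\gamma_t^2$ between the two quadratic terms in Claim~\ref{clm:step} absorbs the fluctuations of the noise.

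\begin{proof}[Proof of Lemma~\ref{lem:general}]
Let $\lambda=K/\sigma^2$ and $b=\lambda D_t$. Then
\[
b\eta_t^2\sigma^2=\frac{KD_t\gamma_t^2}{P_t^2}\le\frac{K\gamma_t^2}{P_t}=1-\frac{D_t}{P_t}<1,
\qquad\text{so}\qquad\frac b{1-b\eta_t^2\sigma^2}\le\lambda P_t.
\]
The vector $v_t$ is $\cF_{t-1}$-measurable. By Claim~\ref{clm:step} and Lemma~\ref{lem:mgf},
\[
\E\big[e^{\lambda(\Phi_t-\Phi_{t-1})}\mid\cF_{t-1}\big]\le\exp\left(\frac{\lambda\gamma_t^2L^2}{2P_t}+\frac{\lambda P_t\eta_t^2B^2}2\right)=\exp\left(\frac{\lambda\gamma_t^2G^2}{2P_t}\right).
\]
Iterating gives $\E e^{\lambda\Phi_T}\le\exp\big(\frac{\lambda G^2}2\sum_t\gamma_t^2/P_t\big)$. The lemma follows from Markov's inequality, because $f(x_T)\le\Phi_T$ and $\log(1/\delta)/\lambda=\nu^2/(2K)$.
\end{proof}

\section{Description of the high-probability lower bound}\label{sec:lb}

In the classical noiseless construction, each subgradient reveals one new direction. We make the function harder by letting each subgradient also contain a small multiple of the undiscovered part of the solution. An exact oracle would give that part away. With probability greater than $\delta$, however, the noise erases it from every answer.

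\paragraph{Setup of the lower bound.}
Let $\kappa=\varepsilon/5$. Replacing $f$ by $x\mapsto\frac{\Lambda^2}\mu f(\mu x/\Lambda)$ multiplies the modulus of strong convexity by $\mu$, gradients by $\Lambda$, and errors by $\Lambda^2/\mu$. We may therefore choose units in which
\[
\mu=1\qquad\text{and}\qquad L=1+2\kappa.
\]
Fix $k\ge0$ and a small $s_0\in(0,w)$. Let $N=T+1$, $\Delta=(w-s_0)/N$ and $s_j=s_0+j\Delta$. For $1\le j\le N$ put
\[
p_j=\Delta\,p(s_j),\qquad c_j=\rho(s_j)\,p_j,\qquad\beta_j=4k\gamma(s_j).
\]
Let $n=N^9$ and $\xi=N^{-3}$, and let $\cX\subset\bR^n$ be the ball of radius $N^{-1/4}$ about the origin. Given an orthonormal frame $e_1,\dots,e_N$, define
\[
a_i=\sum_{j<i}c_je_j+e_i+\beta_i\sum_{j>i}p_je_j,\qquad
f(x)=\tfrac12\norm x^2+\max_{1\le i\le N}\big\{-\inner{a_i}x-i\xi\big\}.
\]
The function $f$ is $1$-strongly convex.

Let $i_t(x)$ be the smallest maximizer of $-\inner{a_i}x-i\xi$ over $i\le t$. Thus $x-a_{i_N(x)}\in\partial f(x)$. Let $\Pi_t$ be the orthogonal projection onto the span of $e_1,\dots,e_t$. We say that $x$ is \emph{$t$-blind} if $\norm{(\Pi_N-\Pi_{t-1})x}\le\xi/5$. Finally, let $r_t=\max_{i\le t}\norm{(I-\Pi_t)a_i}$, which does not depend on the frame.

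\begin{lemma}\label{lem:hard}
If $s_0$ is small enough, then for all sufficiently large $T$ and every frame:
\begin{enumerate}
\item[(i)] $\norm{x-a_i}\le1+\kappa$ for all $x\in\cX$ and all $i$;
\item[(ii)] if $x$ is $t$-blind, then $i_N(x)=i_t(x)$;
\item[(iii)] if $x$ is $N$-blind, then $f(x)-\min_\cX f\ge(1-\kappa)\dfrac{w^2}{2T}\ge(1-\varepsilon)\dfrac{(wL)^2}{2T}$;
\item[(iv)] $\sum_{t\le T}r_t^2\le(1+\kappa)\,4k(w-J)$ and $\max_tr_t\le B$.
\end{enumerate}
\end{lemma}

We write $x_N$ for the output of the algorithm, and $\cA$ for the event that $x_t$ is $t$-blind for every $t\le N$.

\begin{claim}\label{clm:hide}
Let the frame be uniformly random, and let $\omega$ be a random element independent of it. Suppose that each of $x_1,\dots,x_N$ is produced by a measurable $\cX$-valued rule, where the rule for $x_t$ sees only $\omega$ and the vectors $\Pi_ja_{i_j(x_j)}$ for $j<t$. Then $\Pr[\cA]\to1$ as $T\to\infty$, uniformly over such rules.
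\end{claim}

Both statements are proved in Appendix~\ref{app:lb}.

\paragraph{Definition of the gradient oracle.}
Let $q_t=\exp(-r_t^2/(2\sigma^2))$. Let $\chi_1,\dots,\chi_T$ be independent, with $\chi_t$ equal to each of $\pm1$ with probability $q_t/2$, and equal to $0$ otherwise. The oracle uses
\[
g_t=x_t-a_{i_N(x_t)},\qquad\hat z_t=\chi_tm_t,\qquad\text{where}\quad m_t=(I-\Pi_t)a_{i_t(x_t)}.
\]
Assumption (a) holds by Lemma~\ref{lem:hard}(i), and $\norm{\hat z_t}\le r_t\le B$.

It remains to check the subgaussian condition. By concavity, $\sum_{i=1}^j\log(2i-1)\ge\int_0^j\log(2x)\,dx$, that is, $(2j-1)!!\ge(2j/e)^j$. Since $\max_xx^{2j}e^{-x^2/2}=(2j/e)^j$, we obtain $q_tr_t^{2j}\le\sigma^{2j}(2j-1)!!$. For a fixed frame, it follows that
\[
\E\big[e^{\inner v{\hat z_t}}\mid\cF_{t-1}\big]\le1+\sum_{j\ge1}\frac{q_tr_t^{2j}\norm v^{2j}}{(2j)!}\le\sum_{j\ge0}\frac{(\sigma\norm v)^{2j}}{2^jj!}=e^{\sigma^2\norm v^2/2}.
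\]
So (b) holds.

\begin{proof}[Proof of Theorem~\ref{thm:lb} for bounded noise]
Let $k$ be given by Claim~\ref{clm:W} for the pair $(L,\nu)$. Then $wL=W(L,\nu)$ and $4k(w-J)=\nu^2/(1+2\kappa)^2$. By Lemma~\ref{lem:hard}(iv),
\begin{equation}\label{eq:budget}
\sum_{t\le T}\frac{r_t^2}{2\sigma^2}~\le~\frac{\nu^2}{2\sigma^2(1+\kappa)}~=~\frac{\log(1/\delta)}{1+\kappa}.
\end{equation}
By Lemma~\ref{lem:hard}(iii), it suffices to find a frame for which $\Pr[\cA]>\delta$.

Draw the frame at random. Consider the \emph{censored run}, in which the algorithm uses the same random seed as in the true run but receives the answers $x_t-\Pi_ta_{i_t(x_t)}$. By Claim~\ref{clm:hide}, for large $T$ the censored run satisfies $\cA$ with probability greater than $1/2$. This event is independent of $\chi_1,\dots,\chi_T$.

If $x_t$ is $t$-blind and $\chi_t=-1$, then by Lemma~\ref{lem:hard}(ii) the true answer is
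\[
x_t-a_{i_t(x_t)}+m_t=x_t-\Pi_ta_{i_t(x_t)}.
\]
By induction on $t$, the two runs coincide whenever the censored run satisfies $\cA$ and every $\chi_t$ equals $-1$. So in the true run, by \eqref{eq:budget},
\[
\Pr[\cA]~>~\frac12\prod_{t=1}^T\frac{q_t}2~\ge~2^{-(T+1)}\,\delta^{1/(1+\kappa)}~\ge~\delta.
\]
The last step holds for large $T$ because $\frac\kappa{1+\kappa}\log(1/\delta)\ge\frac T{1+\kappa}\ge\frac56T\ge(T+1)\log2$. By averaging, some fixed frame has $\Pr[\cA]>\delta$.
\end{proof}

The Gaussian case and Theorem~\ref{thm:fixed} use the same construction. Their proofs are in Appendix~\ref{app:lb}.

\appendix

\section{Proof of Lemma~\ref{lem:profile} and Claim~\ref{clm:W}}\label{app:calc}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
Positivity and the boundary values of $\rho$ are immediate from the definitions. We work with $0<\theta<\pi/2$ and extend by continuity. We have $d\theta/ds=\alpha^2R$, $S=2k\sin\theta\cos\theta$ and $\log\alpha=-\operatorname{arsinh}S$. Therefore
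\[
\frac{d\log\alpha}{d\theta}=-\frac{2k\cos2\theta}R,\qquad
\frac{d\log M}{d\theta}=-\frac{2k\sin^2\theta}R=-\frac SR\tan\theta.
\]

(i) We have $d\log\rho/d\theta=-(1+S/R)\tan\theta=-\tan\theta/(\alpha R)$. Hence $\rho'=-\alpha\rho\tan\theta=-\gamma$. Also $(M^2)'=-4k\alpha^2M^2\sin^2\theta=-4k\gamma^2$ and $M(0)=1$. The formula for $D$ follows from $D=M^2-\rho^2$.

(ii) We have $\gamma^2/D=\alpha^2$ and $\alpha^2\,ds=d\theta/R$.

(iii) Since $\cos2\theta+\sin^2\theta=\cos^2\theta$,
\[
\frac{d\log\gamma}{d\theta}=\cot\theta-\frac{2k\cos^2\theta}R=\Big(1-\frac SR\Big)\cot\theta=\frac\alpha R\cot\theta.
\]
As $p=\alpha/(M\sin\theta)$, this gives
\[
(1/\gamma)'=-\frac{\alpha^3\cot\theta}\gamma=-\frac{\alpha^2\cos\theta}{M\sin^2\theta}=-\rho p^2.
\]

(iv) Let $\tilde Q=\cos\theta/(M\gamma)$, which vanishes at $s=w$. Then
\[
\frac{d\log\tilde Q}{d\theta}=-\tan\theta+\frac SR\tan\theta-\frac\alpha R\cot\theta=-\frac\alpha{R\sin\theta\cos\theta}.
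\]
So $\tilde Q'=-\alpha^3/(M\gamma\sin\theta)=-p^2$, and $\tilde Q=Q$. Finally,
\[
\gamma p+4k\gamma^2Q=\alpha^2+2S\alpha=\alpha(R+S)=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:W}]
The integral in \eqref{eq:W} is at most $\int_0^{\pi/2}(G+r\sin\phi)\,d\phi=\frac\pi2G+r$. Taking $r=\nu/4$ gives $W\le\frac\pi2G+\nu$.

Let $\mathcal E(k)=\int_0^{\pi/2}\sqrt{1+k^2\sin^2\phi}\,d\phi$. By the substitution $\phi=2\theta$ and symmetry, $\mathcal E=\int_0^{\pi/2}R\,d\theta$. Writing $\mathcal E'$ for the derivative in $k$, we also have $k\mathcal E'=\int_0^{\pi/2}(S^2/R)\,d\theta$ and $k=\int_0^{\pi/2}S\,d\theta$. Thus
\[
J=\int_0^{\pi/2}\frac{R^2-S^2}R\,d\theta=\mathcal E-k\mathcal E',\qquad
w=\int_0^{\pi/2}\frac{(R+S)^2}R\,d\theta=\mathcal E+2k+k\mathcal E'.
\]
Now $W/G$ is the infimum over $k>0$ of $\mathcal E(k)+k+\nu^2/(8kG^2)$. This function is smooth and tends to infinity at both ends, so it has a minimizer. At any minimizer,
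\[
\frac{\nu^2}{8kG^2}=k+k\mathcal E'=\frac{w-J}2.
\]
This is the second identity. Substituting it gives $W/G=\mathcal E+2k+k\mathcal E'=w$.
\end{proof}

\section{Proof of the high-probability lower bounds}\label{app:lb}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
The functions $p$, $\rho$ and $\gamma$ are continuously differentiable on $[s_0,w]$, so the Riemann sums below have error $O(1/N)$. Implied constants depend only on $k$ and $s_0$.

(i) We have $p_j,c_j=O(1/N)$ and $\beta_i=O(1)$. So $\norm{a_i}^2=1+O(1/N)$, while $\norm x\le N^{-1/4}$.

(ii) For $i>t$, the vector $a_i-a_t$ lies in the span of $e_t,\dots,e_N$ and has norm at most $4$. If $x$ is $t$-blind, then $|\inner{a_i-a_t}x|\le4\xi/5<(i-t)\xi$. So piece $i$ is strictly smaller than piece $t$ at $x$.

(iii) Let $\bar x=\sum_jp_je_j$. Then $\norm{\bar x}^2=\Delta Q(s_0)+O(N^{-2})$, so $\bar x\in\cX$ for large $T$. By Lemma~\ref{lem:profile}(iii) and (iv), uniformly in $i$,
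\[
\inner{a_i}{\bar x}=\Delta\left(\int_{s_0}^{s_i}\rho p^2+p(s_i)+4k\gamma(s_i)Q(s_i)\right)+O(N^{-2})=\frac\Delta{\gamma(s_0)}+O(N^{-2}).
\]
Hence
\[
\min_\cX f\le f(\bar x)\le\Delta\left(\frac{Q(s_0)}2-\frac1{\gamma(s_0)}\right)+O(N^{-2}).
\]
If $x$ is $N$-blind, then the last piece gives
\[
f(x)\ge\tfrac12\norm x^2-\sum_{j<N}c_j\inner{e_j}x-(N+1)\xi\ge-\tfrac12\sum_{j<N}c_j^2-(N+1)\xi=-\frac\Delta2\int_{s_0}^w\rho^2p^2+O(N^{-2}).
\]
Integration by parts, with Lemma~\ref{lem:profile}(i) and (iii), shows that
\[
\int_{s_0}^w\rho^2p^2=-\int_{s_0}^w\rho\,(1/\gamma)'=\frac{\rho(s_0)}{\gamma(s_0)}-(w-s_0).
\]
Substituting $\rho=M\cos\theta$ and $Q=\cos\theta/(M\gamma)$, we obtain
\[
f(x)-\min_\cX f~\ge~\frac{w-s_0}N\left(\frac{w-s_0}2+\left.\frac{1-\frac12(M+M^{-1})\cos\theta}\gamma\right|_{s=s_0}\right)-O(N^{-2}).
\]
As $\theta\to0$ we have $M=1+O(\theta^3)$ and $\gamma\sim\theta$. So the second term in the parentheses tends to $0$ with $s_0$. Choosing $s_0$ small and then $T$ large proves the first inequality of (iii). The second follows from $(1-\kappa)(1+2\kappa)^{-2}\ge1-5\kappa$.

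(iv) If $k=0$ then every $r_t$ is zero, so let $k>0$. For $i\le t$ we have $(I-\Pi_t)a_i=\beta_i\sum_{j>t}p_je_j$. Since $\gamma$ is non-decreasing, $r_t^2=\beta_t^2\sum_{j>t}p_j^2=O(1/N)$. By Lemma~\ref{lem:profile}(iv) and (ii),
\[
\lim_{T\to\infty}\sum_{t\le T}r_t^2=\int_{s_0}^w16k^2\gamma^2Q\le\int_0^w16k^2\gamma^2Q=4k\int_0^w\Big(1-\frac{\gamma^2}D\Big)=4k(w-J).
\]
The limit is positive, so the stated bound holds for large $T$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:hide}]
We use the bound on spherical caps \cite[Lemma 2.2]{Ball}: if $e$ is uniform on the unit sphere of an $m$-dimensional subspace and $\norm x\le1$, then $\Pr[|\inner xe|>u]\le2e^{-mu^2/2}$.

The indices $i_j(x_j)$ can depend on the whole frame, so we take a union bound over their values. Fix $\iota_1,\dots,\iota_T$ with $\iota_j\le j$. Let $x_t^\iota$ be the points produced when the rules are given $\Pi_ja_{\iota_j}$ in place of $\Pi_ja_{i_j(x_j)}$. Then $x_t^\iota$ is a function of $\omega,e_1,\dots,e_{t-1}$. Conditionally on these, each $e_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $n-N$. Taking $u=\xi/(5\sqrt N)$, we find that $x^\iota_t$ fails to be $t$-blind with probability at most $2N\exp(-(n-N)/(50N^7))$.

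The actual sequence $(x_t)$ equals $(x_t^\iota)$ for one of the $T!$ choices of $\iota$. Hence
\[
1-\Pr[\cA]~\le~2N^2\,T!\,\exp\left(-\frac{N^9-N}{50N^7}\right)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb} for Gaussian noise]
Keep $k$ and $f$ from the bounded case, and draw the frame at random. Let $\zeta_1,\dots,\zeta_T$ be independent $N(0,\sigma^2I_n)$ vectors. We compare two joint laws of the frame, the seed and the answers. Under the true law $\mathbb P$ the answers are $x_t-a_{i_N(x_t)}+\zeta_t$. Under $\mathbb Q$ they are $x_t-\Pi_ta_{i_t(x_t)}+\zeta_t$. Claim~\ref{clm:hide}, with the $\zeta_t$ included in $\omega$, gives $\mathbb Q[\cA]>1/2$.

On $\cA$, the conditional mean of the $t$-th answer under $\mathbb P$ equals its conditional mean under $\mathbb Q$ minus $m_t$. So on $\cA$, with $\zeta_t$ denoting the noise under $\mathbb Q$,
\[
\frac{d\mathbb P}{d\mathbb Q}=\exp\left(-\frac Y{\sigma^2}-\sum_{t\le T}\frac{\norm{m_t}^2}{2\sigma^2}\right),\qquad Y=\sum_{t\le T}\inner{m_t}{\zeta_t}.
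\]
Under $\mathbb Q$, the sum $Y$ has martingale increments and $\E Y^2\le\sigma^2\sum_tr_t^2\le\sigma^2\nu^2$. Hence $\mathbb Q[Y>2\sigma\nu]\le1/4$. Together with \eqref{eq:budget}, this gives
\[
\mathbb P[\cA]\ge\tfrac14\exp\big(-2\sqrt{2\log(1/\delta)}\big)\,\delta^{1/(1+\kappa)}.
\]
For small $\delta$ this exceeds $\delta$, and also $n\sigma^2\le B^2$. Averaging over the frame and applying Lemma~\ref{lem:hard}(iii) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Use the setup of Section~\ref{sec:lb} with $k=0$ and a random frame. Then $w=\pi/2$, and $\Pi_ta_i=a_i$ for $i\le t$. Let $d=(1-\kappa)z_\delta B/\sqrt T$, and let $\varsigma$ be an independent uniform sign. On $\cX\times[-d,d]$ consider
\[
F(x,x')=f(x)+\tfrac12(x'-\varsigma d)^2.
\]
This function is $1$-strongly convex. For large $T$ its subgradients have norm at most $1+\kappa+2d\le L$.

Given $\varsigma$, let $X_1,\dots,X_T$ be independent, with values in $\{\pm(B-d)\}$ and mean $\varsigma d$. The oracle answers $(x_t-a_{i_N(x_t)},\ x_t'-X_t)$. Its noise is centered and has norm at most $B$, so (b) holds with $\sigma=B$.

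Apply Claim~\ref{clm:hide} to the censored run, with the $X_t$ included in $\omega$. By Lemma~\ref{lem:hard}(ii), the true run coincides with the censored run whenever the latter satisfies $\cA$. So, by Lemma~\ref{lem:hard}(iii), the output $(\hat x,\hat x')$ satisfies
\[
f(\hat x)-\min_\cX f\ge(1-\varepsilon)\frac{(\pi L/2)^2}{2T}
\]
with probability $1-o(1)$.

The output depends on $\varsigma$ only through $X_1,\dots,X_T$. The test for $\varsigma$ with the smallest error probability is the likelihood ratio test, which reports the sign of $\sum_tX_t$. By the central limit theorem for uniformly bounded triangular arrays,
\[
\Pr[\varsigma\hat x'\le0]\ge\Pr\Big[\sum_tX_t<0\Bigm|\varsigma=1\Big]\longrightarrow\Pr[N(0,1)>(1-\kappa)z_\delta]>\delta.
\]
On the event $\varsigma\hat x'\le0$, the last coordinate adds at least $d^2/2\ge(1-\varepsilon)B^2z_\delta^2/(2T)$ to the error. For large $T$, both events occur together with probability greater than $\delta$. By averaging, this remains true for some fixed frame and sign.
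\end{proof}

\section{Extension to unbounded subgaussian noise}\label{app:sg}

\begin{theorem}
Theorem~\ref{thm:ub} remains true if (b) is replaced by the following assumption. There are $\cF_{t-1}$-measurable positive semidefinite matrices $\Sigma_t$, with $\operatorname{tr}\Sigma_t\le B^2$ and $\norm{\Sigma_t}\le\sigma^2$, such that $\E[e^{\inner v{\hat z_t}}\mid\cF_{t-1}]\le e^{\inner v{\Sigma_tv}/2}$ for all $v$.
\end{theorem}
\begin{proof}
Only Lemma~\ref{lem:mgf} has to be checked. We linearize the square as in \cite{HKZ}. Let $\zeta\sim N(0,I_n)$ be independent of everything else, so that $e^{b\norm y^2/2}=\E_\zeta e^{\sqrt b\inner\zeta y}$. Let $H=b\eta^2\Sigma_t$. By Fubini's theorem, the left side in Lemma~\ref{lem:mgf} is at most
\[
\E_\zeta\exp\Big(\sqrt b\inner\zeta v+\tfrac12\inner\zeta{H\zeta}\Big)=\det(I-H)^{-1/2}\exp\Big(\tfrac b2\inner v{(I-H)^{-1}v}\Big).
\]
Each eigenvalue $x$ of $H$ lies in $[0,b\eta^2\sigma^2]$, and so satisfies $-\log(1-x)\le x/(1-b\eta^2\sigma^2)$. Since $\operatorname{tr}H\le b\eta^2B^2$, the lemma follows.
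\end{proof}

\section{Unknown time horizon}\label{app:any}

\begin{claim}
Assume (a) and (b). Let $x_{t+1}=\Pi_\cX(x_t-\eta_t\hat g_t)$ with $\eta_t=\frac2{\mu(t+1)}$, as in \cite{LSB,HLR}. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
f\Big(\sum_{t=1}^T\frac{2t}{T(T+1)}\,x_t\Big)-f(x^*)~\le~\frac{(2G+2\nu)^2}{2\mu(T+1)}.
\]
\end{claim}
\begin{proof}
Normalize as in Subsection~\ref{sub:pot}. Let $Y_t=\sum_{i\le t}if(x_i)+\frac{t(t+1)}4\norm{x_{t+1}}^2$ and $v_t=x_t-\eta_tg_t$. By \eqref{eq:sc},
\[
tf(x_t)+\tfrac{t(t+1)}4\norm{v_t}^2\le\tfrac{t(t-1)}4\norm{x_t}^2+L^2.
\]
For $0<\lambda<1/(2\sigma^2)$, define $\lambda'\ge\lambda$ by $1/\lambda'=1/\lambda-2\sigma^2$. Apply Lemma~\ref{lem:mgf} with $b=\lambda t(t+1)/2$, for which $b\eta_t^2\le2\lambda$. Since $f\ge0$ on $\cX$, we get
\[
\E[e^{\lambda Y_t}\mid\cF_{t-1}]\le e^{\lambda'(Y_{t-1}+G^2)}.
\]
Start from $\lambda=c/(2\sigma^2T)$ with $c\in(0,1)$, and iterate down to $Y_0=0$. This gives $\E e^{\lambda Y_T}\le\exp(\lambda TG^2/(1-c))$. By Markov's inequality, with probability at least $1-\delta$,
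\[
Y_T\le T\Big(\frac{G^2}{1-c}+\frac{\nu^2}c\Big).
\]
For $c=\nu/(G+\nu)$ the right side is $T(G+\nu)^2$. Divide by $T(T+1)/2$ and use the convexity of $f$.
\end{proof}

\end{document}
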